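\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A short proof of the Brouty--Garcin expansion \\ for the market information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brouty and Garcin test market efficiency with an entropy statistic, the market information. Their main theorem expands the characteristic function of a summand of this statistic, built on a binomial variable $\mathcal B(n_j,1/2)$, with an explicit error of order $n_j^{-2+1/(2q)}$ for each integer $q\geq 2$ and for $n_j$ large enough. We prove this theorem from one pointwise inequality and the second and fourth moments of a sum of random signs. Our bound is smaller than theirs, holds for every $n_j\geq 1$, and has the optimal order $n_j^{-2}$. The same approach recovers the gamma limit of the rescaled statistic, for a fixed prefix length, either in their independent binomial model or for overlapping sequences of independent fair signs.
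\end{abstract}

\noindent\textbf{\textit{Keywords --}} binary entropy, characteristic function, market efficiency

\section{Introduction}

In its weak form, the efficient market hypothesis (EMH) says that the history of a price offers no profitable forecast of its next move~\cite{Fama}. Following Risso~\cite{Risso}, one may confront this idea with data by keeping only the signs of the returns and measuring the entropy of their patterns. Brouty and Garcin~\cite{BG} turned this measurement into a statistical test. Their statistic, the market information, quantifies how far the next sign is from a fair coin once the previous $L$ signs are known. A related test allows for unbalanced signs~\cite{SMarmi}, and the field has recently been surveyed~\cite{OSM}.

We are concerned with the main theorem of Brouty and Garcin~\cite[Theorem~2]{BG}, which approximates the characteristic function of one summand of the estimated information and bounds the error. The only proof we know is the original one, which occupies three appendices. It differentiates the exponential of the entropy by Fa\`a di Bruno's formula, orders the derivatives of the logit function, and bounds the resulting Bell polynomials in $L^q$ by means of Lah numbers. The inequalities of H\"older, Cauchy--Schwarz, and Jensen then reduce the problem to two external results, on negative moments and on high central moments of binomial variables. Most of this effort goes into controlling the derivatives of the entropy, which blow up at the ends of the unit interval.

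We avoid these singularities by never differentiating the composite function. The entropy deficit $D(y)$ of a random sign with mean $y$ is a power series in $y^2$ whose coefficients are positive and sum to $\ln 2$. Treating the exponential and the entropy separately therefore gives
$$\left|e^{isD(y)}-1-\frac{isy^2}{2}\right|\leq\frac{|s|+s^2}{4}\,y^4\qquad(s\in\mathbb R,\ -1\leq y\leq 1).$$
The theorem follows by taking the expectation of this inequality.

The ingredients are classical. The series of the binary entropy is well known, and bounds on this function are studied by Tops{\o}e~\cite{Topsoe}. Expanding an empirical entropy and inserting central moments goes back at least to Basharin~\cite{Basharin}, and Shternshis and Mazzarisi use this method for a variance~\cite{SMazz}. Closest in spirit is the work of Gaunt~\cite{Gaunt} on the chi-square approximation of likelihood ratios, in which a power series gives a cubic bound on the Taylor remainder of $x\ln x$ that stays valid at $x=0$. Our contribution is to observe that a quartic bound of this kind replaces the entire original argument and improves its conclusion.

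For completeness, we also derive the gamma limit on which the test relies, for a fixed $L$ and under either of two independence assumptions. This limit is not new. It belongs to the theory of likelihood ratios for Markov chains~\cite{Billingsley}, and a closely related form is Rukhin's limit for the approximate entropy~\cite{Rukhin}, which Savelov generalized with a simpler proof~\cite{Savelov}.

Section~\ref{sec:info} expresses the market information in terms of $D$. Section~\ref{sec:stat} states the expansion and the limit law, and Section~\ref{sec:conclusion} gives a summary. All the proofs are in the appendices. That of the main theorem consists of Appendices~\ref{app:D} and~\ref{app:main}.

\section{Market information}\label{sec:info}

Given prices $P_0,\dots,P_n$, let $X_k$ be $1$ if $P_k>P_{k-1}$ and $0$ otherwise, and suppose that $(X_k)$ is stationary. Fix $L\geq1$ and number the binary words of length $L$, called prefixes, from $1$ to $2^L$. We write $p^L_j$ for the probability of the $j$-th prefix. When $p^L_j>0$, we write $\pi^L_j$ for the conditional probability that the next symbol, called the suffix, is $1$. With $0\log 0=0$, the market information of~\cite{BG} is
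$$I^{L+1}=\sum_{j:\,p^L_j>0}f(p^L_j,\pi^L_j),$$
where
$$f(p,x)=px\log_2(px)+p(1-x)\log_2\big(p(1-x)\big)-p\log_2(p/2).$$
The terms in $\log_2p$ cancel, so that, for $p,x\in[0,1]$,
\begin{equation}\label{eq:f}
f(p,x)=\frac{p}{\ln2}\,D(2x-1),\qquad D(y)=\frac{(1+y)\ln(1+y)+(1-y)\ln(1-y)}{2}.
\end{equation}
The next lemma contains all that we need to know about $D$.

\begin{lem}\label{lem:D}
For all $y\in[-1,1]$,
$$0\leq D(y)-\frac{y^2}{2}\leq\frac{y^4}{4}\qquad\text{and}\qquad D(y)^2\leq\frac{y^4}{2}.$$
\end{lem}

Appendix~\ref{app:D} gives the proof. In particular, $D(0)=0$ and $D(y)>0$ for $y\neq0$. Together with equation~\eqref{eq:f}, this already proves the first theorem of~\cite{BG}.

\begin{thm}\label{th:positive}
The information $I^{L+1}$ is nonnegative. It vanishes if and only if $\pi^L_j=1/2$ for every $j$ such that $p^L_j>0$.
\end{thm}

\section{Statistical properties}\label{sec:stat}

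We first write down the estimator of $I^{L+1}$. We then study its fluctuations when the suffixes are fair, and draw the consequence for the test.

\subsection{Empirical market information}

Suppose that we observe $N$ pairs made of a prefix and a suffix. Let $n_j$ be the number of pairs with the $j$-th prefix. Among these, let $S_j$ be the number of suffixes $1$ minus the number of suffixes $0$. The empirical probabilities are $\widehat p^L_j=n_j/N$ and $\widehat\pi^L_j=(1+S_j/n_j)/2$. By equation~\eqref{eq:f}, the plug-in estimator is
\begin{equation}\label{eq:estimator}
\widehat I^{L+1}=\frac{1}{N\ln2}\sum_{j:\,n_j>0}n_j\,D\left(\frac{S_j}{n_j}\right).
\end{equation}

\subsection{Asymptotic analysis}

\subsubsection{Expansion for one summand}

As in~\cite{BG}, let $g_j(t,x)=\exp\big(itf(p^L_j,x)\big)$, where $i$ is the imaginary unit, and let $\mathcal L(k,l)=\binom{k-1}{l-1}\frac{k!}{l!}$ denote the Lah numbers.

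\begin{thm}\label{th:main}
Let $p^L_j\in[0,1]$, $t\in\mathbb R$, $n_j\geq1$, and $X\sim\mathcal B(n_j,1/2)$. Put $s=tp^L_j/\ln2$. Then
$$\E\left[g_j\left(t,\frac{X}{n_j}\right)\right]=1+\frac{itp^L_j}{2\ln(2)n_j}+R(t,n_j),$$
with
\begin{equation}\label{eq:new}
|R(t,n_j)|\leq\frac{3\,(|s|+s^2)}{4\,n_j^2}.
\end{equation}
In particular, for every integer $q\geq2$, every $\varepsilon\geq1$, and every $n_j\geq 1$,
\begin{equation}\label{eq:old}
|R(t,n_j)|\leq\frac{\varepsilon}{96}(q-1)^{1-1/q}(4q-1)^3\left(\sum_{l=1}^4\left|\frac{2^5s}{15}\right|^l\frac{\mathcal L(4,l)}{(5ql-1)^{1/q}}\right)n_j^{-2+1/(2q)}.
\end{equation}
\end{thm}

Appendix~\ref{app:main} gives the proof.

Inequality~\eqref{eq:old} is the conclusion of~\cite[Theorem~2]{BG}, where it is stated for $\varepsilon>1$ and for $n_j$ beyond an unspecified threshold. Inequality~\eqref{eq:new} needs neither a threshold nor auxiliary parameters. For the values $t=1$ and $p^L_j=1/2$ illustrated in that paper, it bounds the error by $0.94\,n_j^{-2}$, whereas~\eqref{eq:old} gives about $146\,n_j^{-7/4}$ with $q=2$ and $\varepsilon=1$.

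The proof also covers the outcomes $X=0$ and $X=n_j$ with no extra work. An argument based on negative moments of $1-X/n_j$ has to treat them separately, because these moments are infinite for an untruncated binomial variable.

Finally, the order $n_j^{-2}$ cannot be improved when $s\neq0$. Indeed, Appendix~\ref{app:sharp} shows that, for fixed $s$,
\begin{equation}\label{eq:sharp}
\lim_{n_j\to\infty}n_j^2R(t,n_j)=\frac{is}{4}-\frac{3s^2}{8}.
\end{equation}

\subsubsection{Limit distribution of the estimator}

In~\cite{BG}, the gamma law is read off from the product of the above expansions at a fixed $t$. Since $\widehat I^{L+1}$ is of order $1/N$, identifying its limit law in this way would require $t$ of order $N$, where the remainder is no longer negligible. Lemma~\ref{lem:D} gives the limit directly.

\begin{thm}\label{th:gamma}
Fix $L\geq1$ and assume one of the following.
\begin{itemize}
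\item[(a)] The $n_j$ are deterministic, $\min_jn_j\to\infty$, and the counts $n_j\widehat\pi^L_j$ are independent with distributions $\mathcal B(n_j,1/2)$.
\item[(b)] The $X_k$ are independent Bernoulli variables of parameter $1/2$, the observed pairs are the $N=n-L$ overlapping sequences $(X_k,\dots,X_{k+L})$, and $n\to\infty$.
\end{itemize}
Then $N\ln(2)\,\widehat I^{L+1}$ converges in distribution to the gamma law $\Gamma(2^{L-1},1)$, of shape $2^{L-1}$ and scale $1$.
\end{thm}

Appendix~\ref{app:gamma} gives the proof.

Case (a) is the model in which the calculations of~\cite{BG} are carried out. Case (b) describes a single price series, and conditioning on the $n_j$ does not reduce it to case (a): for $L=1$, the numbers of patterns $01$ and $10$ differ by at most one.

Some assumption beyond stationarity and $\pi^L_j=1/2$ is necessary. For $L=1$, the periodic sequence $00110011\dots$ with a uniform random phase has both properties, yet $|S_j|\leq1$ and thus $N\widehat I^2\to0$.

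\subsection{Consequence for the test of market efficiency}

The test of Brouty and Garcin rejects the EMH when $\widehat I^{L+1}$ exceeds the quantile of order $1-\alpha$ of the law $\Gamma\big(2^{L-1},1/(N\ln2)\big)$. Since the limit in Theorem~\ref{th:gamma} has no atom, the probability of rejection tends to $\alpha$ under either assumption of that theorem. In case (b), using $n$ in place of $N$ does not change this conclusion.

\section{Conclusion}\label{sec:conclusion}

The entropy deficit of a random sign with mean $y$ differs from $y^2/2$ by at most $y^4/4$ on the whole interval $[-1,1]$. Once this is used, the expansion of Brouty and Garcin becomes a fourth-moment calculation, valid for every sample size and with an error of optimal order. The same comparison explains why the market information is nonnegative and why, under the assumptions of Theorem~\ref{th:gamma}, its rescaled estimator has a gamma limit.

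\begin{thebibliography}{99}

\bibitem{Basharin} G.P. Basharin. On a statistical estimate for the entropy of a sequence of independent random variables. \emph{Theory of probability and its applications}, 4(3):333--336, 1959.

\bibitem{Billingsley} P. Billingsley. Statistical methods in Markov chains. \emph{Annals of mathematical statistics}, 32(1):12--40, 1961.

\bibitem{BG} X. Brouty and M. Garcin. A statistical test of market efficiency based on information theory. arXiv:2208.11976, 2022.

\bibitem{Fama} E.F. Fama. Efficient capital markets: A review of theory and empirical work. \emph{Journal of finance}, 25(2):383--417, 1970.

\bibitem{Gaunt} R.E. Gaunt. Bounds for the chi-square approximation of the power divergence family of statistics. \emph{Journal of applied probability}, 59, 2022, Lemma~3.6 and supplementary material. arXiv:2107.00535.

\bibitem{JS} J. Jacod and A.N. Shiryaev. \emph{Limit theorems for stochastic processes}. Springer, second edition, 2003.

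\bibitem{OSM} S. Onofri, A. Shternshis, and S. Marmi. Entropy and randomness of financial time series: Models, tests, applications. arXiv:2612.36754, 2026.

\bibitem{Risso} W.A. Risso. The informational efficiency and the financial crashes. \emph{Research in international business and finance}, 22(3):396--408, 2008.

\bibitem{Rukhin} A.L. Rukhin. Approximate entropy for testing randomness. \emph{Journal of applied probability}, 37(1):88--100, 2000.

\bibitem{Savelov} M.P. Savelov. Limit joint distribution of ``Approximate $\phi$-entropy test'' statistics. \emph{Diskretnaya matematika}, 35(3):60--70, 2023.

\bibitem{SMarmi} A. Shternshis and S. Marmi. Price predictability at ultra-high frequency: Entropy-based randomness test. arXiv:2312.16637.

\bibitem{SMazz} A. Shternshis and P. Mazzarisi. Variance of entropy for testing time-varying regimes with an application to meme stocks. arXiv:2211.05415.

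\bibitem{Topsoe} F. Tops{\o}e. Bounds for entropy and divergence for distributions over a two-element set. \emph{Journal of inequalities in pure and applied mathematics}, 2(2), Article~25, 2001.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:D}}\label{app:D}

\begin{proof}
We have $D(0)=D'(0)=0$ and $D''(y)=1/(1-y^2)$ on $(-1,1)$. Integrating the geometric series twice gives
\begin{equation}\label{eq:series}
D(y)=\sum_{k\geq1}\frac{y^{2k}}{2k(2k-1)}=\frac{y^2}{2}+\frac{y^4}{12}+\cdots,
\end{equation}
and this extends to $y=\pm1$ by continuity of $D$ and monotone convergence. The coefficients are positive and sum to $D(1)=\ln2$. Hence, for $|y|\leq1$,
$$0\leq D(y)-\frac{y^2}{2}\leq\left(\ln2-\frac12\right)y^4\qquad\text{and}\qquad0\leq D(y)\leq\ln(2)\,y^2.$$
The lemma follows because $\ln2<0.7$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
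The variable $Y=2X/n_j-1$ is distributed as the average of $n_j$ independent fair signs, so
$$\E[Y^2]=\frac1{n_j},\qquad\E[Y^4]=\frac{n_j+3n_j(n_j-1)}{n_j^4}\leq\frac{3}{n_j^2}.$$
By equation~\eqref{eq:f}, $g_j(t,X/n_j)=e^{isD(Y)}$, and therefore
$$R(t,n_j)=\E\left[e^{isD(Y)}-1-\frac{isY^2}{2}\right].$$
The inequality $|e^{iu}-1-iu|\leq u^2/2$, valid for real $u$, and Lemma~\ref{lem:D} give
$$\left|e^{isD(Y)}-1-\frac{isY^2}{2}\right|\leq\frac{s^2D(Y)^2}{2}+|s|\left(D(Y)-\frac{Y^2}{2}\right)\leq\frac{s^2+|s|}{4}\,Y^4.$$
Taking expectations proves~\eqref{eq:new}.

It remains to compare constants. In the right-hand side of~\eqref{eq:old}, keep only the terms $l=1,2$. For these, $\mathcal L(4,l)\geq24$ and $(5ql-1)^{1/q}\leq10q-1\leq(4q-1)^2$. The factors $\varepsilon$, $(q-1)^{1-1/q}$, $2^5/15$, and $n_j^{1/(2q)}$ are all at least $1$. This right-hand side is thus at least
$$\frac{24(4q-1)}{96}\cdot\frac{|s|+s^2}{n_j^2}\geq\frac{7\,(|s|+s^2)}{4\,n_j^2},$$
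so~\eqref{eq:new} implies~\eqref{eq:old}.
\end{proof}

\section{Proof of equation~\eqref{eq:sharp}}\label{app:sharp}

\begin{proof}
For fixed $s$, the series~\eqref{eq:series} gives, uniformly on $[-1,1]$,
$$e^{isD(y)}-1-\frac{isy^2}{2}=\left(\frac{is}{12}-\frac{s^2}{8}\right)y^4+\mathcal O(y^6).$$
With $Y$ as in Appendix~\ref{app:main}, we have $n_j^2\,\E[Y^4]\to3$. Moreover $\E[Y^6]\leq15/n_j^3$, because a product of six signs has mean zero unless its indices coincide along one of the $15$ possible pairings. Taking expectations gives the limit.
\end{proof}

\section{Proof of Theorem~\ref{th:gamma}}\label{app:gamma}

\begin{proof}
Let $Z_j=S_j/\sqrt{n_j}$, with $Z_j=0$ if $n_j=0$. When all the $n_j$ are positive, equation~\eqref{eq:estimator} and Lemma~\ref{lem:D} give
$$0\leq N\ln(2)\,\widehat I^{L+1}-\frac12\sum_{j=1}^{2^L}Z_j^2\leq\sum_{j=1}^{2^L}\frac{Z_j^4}{4n_j}.$$
It is enough to show that each $n_j\to\infty$ in probability and that $(Z_j)_j$ converges in distribution to a standard Gaussian vector. Indeed, the right-hand side then tends to $0$ in probability, and half a chi-square variable with $2^L$ degrees of freedom has the law $\Gamma(2^{L-1},1)$. In case (a), the required convergence follows from independence and the de Moivre--Laplace theorem.

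In case (b), $n_j$ is a sum of $N$ indicators of mean $2^{-L}$, and two of them are independent as soon as their indices differ by at least $L$. Its variance is thus at most $2LN$, and $n_j/N\to2^{-L}$ in probability.

To treat the $S_j$, we divide by a product of conditional characteristic functions, a standard device for martingale limit theorems~\cite[Chapter~VIII]{JS}. Fix $\theta\in\mathbb R^{2^L}$ and take $N\geq\|\theta\|^2$. For $1\leq k\leq N$, put $\xi_k=2X_{k+L}-1$, and put $a_k=\theta_j/\sqrt N$ when $(X_k,\dots,X_{k+L-1})$ is the $j$-th prefix. Define
$$T=\sum_{k=1}^Na_k\xi_k=\sum_{j=1}^{2^L}\frac{\theta_jS_j}{\sqrt N},\qquad C=\prod_{k=1}^N\cos a_k=\prod_{j=1}^{2^L}\left(\cos\frac{\theta_j}{\sqrt N}\right)^{n_j}.$$
Since $\cos a\geq e^{-a^2}$ for $|a|\leq1$, we have $C\geq e^{-\|\theta\|^2}$. Since $n_j/N\to2^{-L}$, we also have $C\to c=\exp(-2^{-L}\|\theta\|^2/2)$ in probability.

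Given $X_1,\dots,X_{k+L-1}$, the number $a_k$ is known and $\xi_k$ is a fair sign, so $e^{ia_k\xi_k}/\cos a_k$ has conditional mean $1$. Conditioning successively for $k=N,\dots,1$ gives $\E[e^{iT}/C]=1$. By bounded convergence,
$$\left|\E[e^{iT}]-c\right|=\left|\E\left[e^{iT}\left(1-\frac cC\right)\right]\right|\leq\E\left|1-\frac cC\right|\longrightarrow0.$$
By L\'evy's continuity theorem, $(S_j/\sqrt N)_j$ converges in distribution to a vector of independent centred Gaussian variables of variance $2^{-L}$. As $n_j/N\to2^{-L}$, Slutsky's lemma shows that $(Z_j)_j$ converges to a standard Gaussian vector.
\end{proof}

\end{document}
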